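# From Time Division to Uncomputability: Pre-coding for the Two-Receiver Broadcast Channel with Non-causal State and Message Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study finite-alphabet two-receiver memoryless broadcast channels with receiver message side information (RMSI), either without state or with states known non-causally to the transmitter. Asadi, Ong, and Johnson conjectured that their pre-coding turns a scheme that is optimal without RMSI into one that is optimal with RMSI. We first place an arbitrary such channel inside a host channel whose capacity region without RMSI, common message included, is a simplex achieved by time division. With RMSI, a translated corner of the host's capacity region reproduces the capacity region of the given channel to any prescribed accuracy. Together with the recent counterexample to the optimality of Marton coding, this disproves the conjecture even without state. For non-causal states we then prove, using MIP\*=RE, that no algorithm approximates the capacity regions of these hosts to within any fixed number of bits, even when each receiver knows the other's message. Finally, for channels without state, we prove a corrected conjecture. Pre-coded Marton coding is optimal with RMSI if and only if Marton coding is optimal without RMSI whenever two oppositely degraded erasure links are placed in parallel with the channel. This gives the capacity regions with RMSI of reversely more capable and reversely semi-deterministic product channels.

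## I. Introduction

A receiver of a broadcast transmission often holds part of the data intended for another receiver, as in the downlink of a two-way relay. This is called *receiver message side information* (RMSI). The transmitter may in turn know the channel state, which is called channel state information at the transmitter (CSIT).

Asadi, Ong, and Johnson [1] handle RMSI by a pre-coding. Every message that is known to one receiver is merged with the common message, and a scheme designed for the channel without RMSI is then applied. They conjectured that this always preserves optimality [1, Conjecture 1]. If so, solving a broadcast channel without RMSI would also solve it with RMSI. We show that the first problem can be elementary while the second, for channels with non-causal CSIT, has no algorithmic solution. For channels without state, we identify the hypothesis that the conjecture is missing.

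### A. Existing Results

*1) Without State:* Pre-coded Marton coding is optimal for complementary RMSI, where each receiver knows the other's message, and for degraded message sets [2], [3]. It is optimal for all message configurations on deterministic and more capable channels [2], and on semi-deterministic channels [4]. Without RMSI, Geng et al. [5] showed that Marton coding is optimal for two classes of product channels. Huang, Liu, and Liu [6] recently found a channel on which it is not optimal. That channel does not decide the conjecture, since it violates the hypothesis.

*2) With Non-causal CSIT:* The inner bound of [1] is the pre-coded form of the bound of Steinberg and Shamai [7]. Complementary RMSI is solved when one receiver knows the state [8], and for degraded channels [9]. Bounds for the closely related common-message problem appear in [10], [11].

*3) Computability:* The theorem MIP\*=RE [12] shows that values of nonlocal games cannot be approximated. Uncomputability results are known for quantum capacity [13] and for Gaussian networks [14]. Salek and Smith [15] characterize the broadcast capacity region using auxiliary alphabets of unbounded size, which leaves its computability undecided. These works do not compare a channel with and without RMSI.

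### B. Contributions

All alphabets are finite, and the state is either absent or known non-causally to the transmitter. We proceed in three steps.

*Step 1:* From any channel we construct a *host*. Its capacity region without RMSI is an explicit simplex (Theorem 1).

*Step 2:* We show that the capacity region of the host with RMSI contains an arbitrarily accurate translated copy of that of the original channel. The same holds for the inner bound of [1] (Theorem 2). By [6], the conjecture then fails for a channel without state (Corollary 1).

*Step 3:* We construct hosts with non-causal CSIT for which approximating the capacity region with complementary RMSI would decide the halting problem (Theorem 3). For these channels, no other pre-coding with a computable rate region can repair the conjecture.

*Capacity Results:* For channels without state, we express the capacity region with RMSI exactly through capacity regions without RMSI, by adding erasure links. This gives a necessary and sufficient condition for pre-coded Marton coding to be optimal (Theorem 4), and the capacity regions with RMSI of both product classes of [5] (Theorem 5).

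## II. System Model

A channel $\mathsf W$ is a law $p(y_1,y_2|x,s)p(s)$ with i.i.d. states, and the transmitter knows $S^n$ in advance. A receiver that knows the state is modeled by including $S$ in its output. A channel *without state* has constant $S$.

The messages $M_0,\dots,M_4$ are independent and uniform, with rate vector $R=(R_0,\dots,R_4)\ge0$ in bits. Receiver 1 knows $M_4$ and requests $(M_0,M_1,M_3)$. Receiver 2 knows $M_3$ and requests $(M_0,M_2,M_4)$.

**Definition 1.** The capacity region $\mathcal C(\mathsf W)$ is the closure of the set of rate vectors achievable with vanishing average error probability. A superscript $0$ on a region denotes its slice $R_3=R_4=0$, which is the case without RMSI.

An *$n$-letter tuple* consists of finite random variables $(U_0,U_1,U_2,X^n)$ jointly distributed with $S^n$. We drop the superscript $n$ when no confusion can arise. Define five linear forms and five bounds:

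$$
\begin{aligned}
\ell_1&=R_0+R_1+R_3, &\beta_1&=I(U_0,U_1;Y_1)-I(U_0,U_1;S),\\
\ell_2&=R_0+R_2+R_4, &\beta_2&=I(U_0,U_2;Y_2)-I(U_0,U_2;S),\\
\ell_3&=\ell_1+R_2, &\beta_3&=\beta_5-I(U_0;Y_2)+I(U_0;S),\\
\ell_4&=\ell_2+R_1, &\beta_4&=\beta_5-I(U_0;Y_1)+I(U_0;S),\\
\ell_5&=\ell_1+\ell_2, &\beta_5&=\beta_1+\beta_2-I(U_1;U_2|U_0,S).
\end{aligned}
$$

**Definition 2.** A vector $R\ge0$ has *slack* $\delta$ for an $n$-letter tuple if $\ell_j(R)\le\beta_j/n+\delta$ for all $j$. The region $\mathcal R_n(\mathsf W)$ is the closure of the set of vectors that have slack $0$ for some $n$-letter tuple.

**Proposition 1** ([1, Theorem 2], rearranged)**.** *A vector $R$ is achievable if $\ell_j(R)<\beta_j$ for all $j$ and some one-letter tuple.*

Independent randomness can be added to $U_0$ without decreasing any $\beta_j$. We may therefore take $X$ to be a function of $(U_0,U_1,U_2,S)$. Including a time-sharing variable in $U_0$ shows that $\mathcal R_n$ is convex.

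We read the conjecture in its most favorable sense, with the scheme optimized over all tuples both before and after pre-coding:

$$
\mathcal C^0(\mathsf W)=\mathcal R_1^0(\mathsf W)\quad\Longrightarrow\quad\mathcal C(\mathsf W)=\mathcal R_1(\mathsf W).\tag{1}
$$

**Lemma 1.** *(a) If $R$ has slack $\delta$ for an $n$-letter tuple, then $(R-\delta)^+\in\mathcal R_n$, where the operation is coordinatewise. (b) The region $\mathcal C$ is the closure of $\bigcup_n\mathcal R_n$.*

*Proof:* Put $R'=(R-\delta)^+$. Whenever $\ell_j(R')>0$, we have $\ell_j(R')\le\ell_j(R)-\delta$. If $\ell_1(R')$ and $\ell_2(R')$ are positive, then all five forms are, and (a) follows. If only $\ell_2(R')$ is positive, use the auxiliaries $(\emptyset,\emptyset,(U_0,U_2))$, whose bounds are $(0,\beta_2,\beta_2,\beta_2,\beta_2)$. The other cases are symmetric or trivial.

Subtracting slightly more than $\delta$ makes the inequalities strict. Thus $\mathcal R_n\subseteq\mathcal C$, by Proposition 1 applied to blocks, or by Gelfand–Pinsker coding in the single-receiver cases.

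Conversely, given a reliable code, take $U_0=(M_0,M_3,M_4)$, $U_1=M_1$ and $U_2=M_2$. Fano's inequality gives $n(R_0+R_3)\le I(U_0;Y_1)+o(n)$ and $nR_1\le I(U_1;Y_1|U_0)+o(n)$, and likewise at receiver 2. Hence $R$ has slack $o(1)$, and (a) applies. ∎

In particular, membership in $\mathcal C$ or $\mathcal R_n$ depends only on $(R_0+R_3,R_0+R_4,R_1,R_2)$.

We also use the following form of Shearer's inequality. Suppose that a random set $\mathcal K$, independent of $(Z^n,T)$, contains each index with probability at least $\eta$. Then the chain rule gives

$$
H(Z_{\mathcal K}|\mathcal K,T)\ge\eta\sum_iH(Z_i|Z^{i-1},T)=\eta H(Z^n|T).\tag{2}
$$

## III. Broadcast Channel without RMSI

In this section, we construct the host and find its capacity region without RMSI.

### A. The Host Channel

Fix $\mathsf W$ and a positive integer $g\ge\max_i\log|\mathcal Y_i|$. Let $r\ge2$ be an integer, let $N>3g$ be a multiple of $r$, and put

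$$\eta=1-1/r,\qquad L=N-3g.$$

The host $\mathsf W^\sharp$ has the same state as $\mathsf W$. Its input consists of a symbol $x$, a *mode* and a *payload*. The symbol $x$ is always passed through $\mathsf W$, producing $(Y_1,Y_2)$.

The host has binary fields $P$, $C$, $E$ of lengths $N$, $\eta N$, $L$, and fields $D_i\in\mathcal Y_i$. They are filled as follows.

- In mode p, $P$ is the payload.
- In mode c, $C$ is the payload.
- In mode h, $E$ is the payload and $(D_1,D_2)=(Y_1,Y_2)$.

Every other field is filled with independent uniform noise. The outputs are

$$Y_1^\sharp=(P,C,E,D_1),\qquad Y_2^\sharp=(C,\tilde E,D_2),$$

where, independently of everything else, $\tilde E=E$ with probability $\eta$ and $\tilde E$ is an erasure otherwise.

### B. Its Capacity Region

**Theorem 1.** *For every $\mathsf W$ and all parameters as above,*

$$\mathcal C^0(\mathsf W^\sharp)=\mathcal R_1^0(\mathsf W^\sharp)=\{(R_0,R_1,R_2)\ge0:\ R_0+R_2+\eta R_1\le\eta N\}.$$

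*Proof:* (*Achievability*) Divide time between modes p and c. The corresponding tuple has the mode and the mode-c payload in $U_0$, the mode-p payload in $U_1$, and constant $U_2$.

(*Converse*) Let $t_{\rm p},t_{\rm c},t_{\rm h}$ be the expected fractions of time spent in the three modes. Put $T=(M_0,M_2,S^n)$. For a block $Z$ with alphabet $\mathcal Z$, write $\mathsf d(Z|\cdot)=\log|\mathcal Z|-H(Z|\cdot)$. This quantity is non-negative, obeys the chain rule, and increases under conditioning.

Given $(T,M_1)$, the modes are fixed and all noise fields are uniform and independent. Fano's inequality therefore gives

$$
\begin{aligned}
nR_1-o(n)&\le\mathsf d(Y_1^\sharp|T,M_1)-\mathsf d(Y_1^\sharp|T)\\
&\le n\big(t_{\rm p}N+t_{\rm c}\eta N+t_{\rm h}(L+g)\big)-\mathsf d(C|T)-\mathsf d(E|C,T).
\end{aligned}
$$

Expanding $I(T;Y_2^\sharp)$ in the order $C,\tilde E,D_2$ and using (2), we also have

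$$n(R_0+R_2)-o(n)\le\mathsf d(C|T)+\eta\,\mathsf d(E|C,T)+nt_{\rm h}g.$$

Multiply the first bound by $\eta$ and add the second. The terms in $E$ cancel, and $\mathsf d(C|T)\le nt_{\rm c}\eta N$. Hence

$$R_0+R_2+\eta R_1\le\eta N(t_{\rm p}+t_{\rm c})+t_{\rm h}(\eta L+\eta g+g)+o(1)\le\eta N+o(1),$$

where the last step uses $\eta\ge1/2$. ∎

## IV. Broadcast Channel with RMSI

Mode h is unnecessary without RMSI. With RMSI, the field $E$ can carry $L$ bits to receiver 1 and $\eta L$ bits to receiver 2 simultaneously. Demanding these rates forces the transmitter to use mode h almost always, which exposes $\mathsf W$.

### A. Moving a Side Signal into the Common Layer

We must show that the payloads cannot help the communication over $\mathsf W$. The next lemma removes them at a controlled cost.

**Lemma 2.** *Take a tuple for $\mathsf W$ and a function $\Xi$ of $(U_0,U_1,U_2,S)$. Put*

$$h_i=H(\Xi|U_0,U_i,Y_i),\qquad w_i=H(\Xi|U_0,U_i,S).$$

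*Suppose that $Y_i'$ is generated from $(Y_i,\Xi)$ and independent randomness, and that*

$$I(U_0,U_i;Y_i')\le I(U_0,U_i;Y_i)+e_i-h_i,\qquad i=1,2.$$

*Let $\beta'$ be the bounds with $Y_i'$ in place of $Y_i$. Let $\hat\beta$ be the bounds for $\mathsf W$ with $(U_0,\Xi)$ in place of $U_0$. Then, coordinatewise,*

$$\beta'\le\hat\beta+\big(e_1-w_1,\ e_2-w_2,\ e_1,\ e_2,\ e_1+e_2-\max(w_1,w_2)\big).$$

*Proof:* Let $w_0=H(\Xi|U_0,S)\ge\max(w_1,w_2)$. Adding $\Xi$ to $U_0$ changes $I(U_1;U_2|U_0,S)$ by $w_1+w_2-w_0$. It changes $I(U_0;Y_i)-I(U_0;S)$ by $w_0-H(\Xi|U_0,Y_i)$. Consequently,

$$
\begin{aligned}
\hat\beta_i&=\beta_i-h_i+w_i,\qquad i=1,2,\\
\hat\beta_5&=\beta_5-h_1-h_2+w_0,\\
\hat\beta_3&=\beta_3-h_1+I(U_2;\Xi|U_0,Y_2).
\end{aligned}
$$

Coordinates 1, 2 and 5 follow. The outputs enter $\beta_3$ only through $I(U_0,U_1;Y_1)+I(U_2;Y_2|U_0)$. By data processing,

$$\beta_3'-\beta_3\le e_1-h_1+I(U_2;\Xi|U_0,Y_2).$$

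This proves coordinate 3, and coordinate 4 is symmetric. ∎

### B. An Embedding Theorem

**Theorem 2.** *From $g$ and a rational $\delta\in(0,1]$ one can compute $r$ and $N$ with the following property. Let $z=(0,0,0,L,\eta L)$. For every $\mathsf W$ with $\log|\mathcal Y_i|\le g$ and every $R\ge0$,*

$$R\in\mathcal C(\mathsf W)\ \Longrightarrow\ R+z\in\mathcal C(\mathsf W^\sharp)\ \Longrightarrow\ (R-\delta)^+\in\mathcal C(\mathsf W).$$

*Both implications also hold with $\mathcal R_n$ in place of $\mathcal C$, for every $n$.*

The first implication is proved here and the second in Appendix A.

*Proof:* (*Achievability*) Always use mode h, with independent uniform payloads included in $U_0$. This adds $n\ell_j(z)$ to each $\beta_j$. The statement for $\mathcal C$ follows from Lemma 1. ∎

### C. Without State

**Corollary 1.** *There is a channel without state for which (1) is false.*

**Remark 1.** A channel without state belongs to both the causal and the non-causal category of [1]. The conjecture therefore fails in both.

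*Proof:* By [6, Theorem 5], whose proof is computer-assisted, some channel $\mathsf W$ without state has an achievable vector $R=(0,R_1,R_2,0,0)$ with

$$R_1+R_2>\max\min\{\beta_3,\beta_4\}.$$

The maximum is over one-letter tuples and equals Marton's sum rate. Choose $2\delta$ smaller than the gap, so that $(R-\delta)^+\notin\mathcal R_1(\mathsf W)$. By Theorem 2, $R+z$ lies in $\mathcal C(\mathsf W^\sharp)$ but not in $\mathcal R_1(\mathsf W^\sharp)$. By Theorem 1, $\mathsf W^\sharp$ satisfies the hypothesis of (1). ∎

### D. With Non-causal CSIT

**Theorem 3.** *There is an algorithm that takes a Turing machine $\mathfrak M$ and a positive integer $\Delta$, and outputs a finite channel with rational probabilities and non-causal CSIT, together with positive rationals $\eta,N,r_3,r_4$, such that:*

1. *Without RMSI, the capacity region is $\{R_0+R_2+\eta R_1\le\eta N\}$. It is achieved by time division and equals $\mathcal R_1^0$.*
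2. *If $\mathfrak M$ halts, then $(0,0,0,r_3+\Delta,r_4+\Delta)$ is in the capacity region.*
3. *If $\mathfrak M$ does not halt, then $(0,0,0,r_3,r_4)$ is not in the capacity region.*

**Remark 2.** Consider any inner bound that an algorithm can evaluate to arbitrary accuracy. It may use any pre-coding, and a block length computed from the channel. By Theorem 3, its gap to the capacity region with complementary RMSI is unbounded on this family. The alphabets grow with $\mathfrak M$ and $\Delta$, and we make no claim for fixed alphabet sizes.

The proof uses the following proposition, which is proved in Appendices B–D and does not depend on [6].

**Proposition 2.** *From $\mathfrak M$ and $\Delta$ one can compute a positive integer $r_*$ and a channel $\mathsf W$, with rational $p(s)$ and outputs that are functions of $(x,s)$, such that the following hold. If $\mathfrak M$ halts, then $(0,0,0,r_*+\Delta,r_*+\Delta)\in\mathcal C(\mathsf W)$. Otherwise, $(0,0,0,r_*-1,r_*-1)\notin\mathcal C(\mathsf W)$.*

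*Proof of Theorem 3:* Output the host of this $\mathsf W$, with parameters chosen for $\delta=1$. Put $r_3=L+r_*$ and $r_4=\eta L+r_*$. Part 1 is Theorem 1. Parts 2 and 3 are the two implications of Theorem 2. ∎

## V. New Capacity Results

In this section, channels have no state.

### A. A Criterion for the Optimality of Pre-coding

An *erasure pair* $\mathsf E$ consists of two independent links, each accepting an $L$-bit packet. Link $i$ always delivers its packet to receiver $i$. It delivers the packet to the other receiver with probability $\eta_i\in(0,1)$, and an erasure otherwise. We write $\mathsf W\times\mathsf E$ for the parallel combination.

Call a weighted sum

$$\lambda(R)=a_1(R_0+R_3)+a_2(R_0+R_4)+c_1R_1+c_2R_2$$

*admissible* if $0<a_i<c_i<a_1+a_2$ for $i=1,2$.

**Theorem 4.** *Let $\mathsf W$ be a channel without state. Then $\mathcal C(\mathsf W)=\mathcal R_1(\mathsf W)$ if and only if $\mathcal C^0(\mathsf W\times\mathsf E)=\mathcal R_1^0(\mathsf W\times\mathsf E)$ for every erasure pair $\mathsf E$.*

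*Moreover, let $\lambda$ be admissible and $g\ge\max_i\log|\mathcal Y_i|$. Choose $\eta_1=(c_1-a_1)/a_2$, $\eta_2=(c_2-a_2)/a_1$ and $L\ge g/(1-\max_i\eta_i)$. Then*

$$\max_{\mathcal C(\mathsf W)}\lambda=\max_{\mathcal C^0(\mathsf W\times\mathsf E)}\lambda-(c_1+c_2)L,\tag{3}$$

*and these maxima determine $\mathcal C(\mathsf W)$.*

**Remark 3.** The conjecture thus holds for every class of channels that is closed under adding erasure pairs and on which Marton coding is optimal without RMSI. Identity (4) below is in the spirit of the factorization results of [5].

*Proof:* (*Separation*) Let $\mathcal D$ be $\mathcal C$ or $\mathcal R_1$, and let $R\ge0$ lie outside $\mathcal D$. By Lemma 1, $\ell(R)$ lies outside the closed convex set $\ell(\mathcal D)-\mathbb R_+^5$. Some non-negative combination of the $\ell_j$ therefore strictly separates $R$ from $\mathcal D$. As $\mathcal D$ is bounded, all five coefficients can be made positive, and the combination is then admissible. So admissible weighted sums determine $\mathcal D$.

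(*Additivity*) Fix an admissible $\lambda$, and let $\sigma_n(\mathsf W)$ be its maximum over $\mathcal R_n(\mathsf W)$. Assume $c_1\ge c_2$, the other case being symmetric. Then $\lambda=\sum_j\mu_j\ell_j$ with

$$\mu=(c_1-c_2,\ 0,\ c_2-a_2,\ c_1-a_1,\ a_1+a_2-c_1)\ge0.$$

Every $n$-letter tuple satisfies $\sum_j\mu_j\beta_j\le n\sigma_n$. To see this, first replace $U_2$ by a constant if $I(U_2;Y_2|U_0)<I(U_1;U_2|U_0)$. This does not decrease $\sum_j\mu_j\beta_j$. Then the vector

$$\tfrac1n\big(0,\ I(U_1;Y_1|U_0),\ I(U_2;Y_2|U_0)-I(U_1;U_2|U_0),\ I(U_0;Y_1),\ I(U_0;Y_2)\big)$$

lies in $\mathcal R_n$ and meets bounds 1, 3, 4 and 5 with equality.

Now add link 1 to $\mathsf W$, with any $\eta_1$ and $L$. Apply Lemma 2 with $\Xi$ equal to its $n$ packets. By (2), we may take $e_1=nL$ and $e_2=n\eta_1L+(1-\eta_1)h_2$. Since there is no state, $w_2\ge h_2$. With $x=L-h_2/n\in[0,L]$, the lemma gives

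$$\beta'\le\hat\beta+n\,\ell(z_x),\qquad z_x=(0,\ L-x,\ 0,\ x,\ \eta_1x).$$

Thus link 1 increases $\sigma_n$ by at most $\max_x\lambda(z_x)$. This increase is attained by including uniform packets in $U_0$ or in $U_1$. Treating link 2 in the same way, we obtain

$$\sigma_n(\mathsf W\times\mathsf E)=\sigma_n(\mathsf W)+L\max\{c_1,a_1+a_2\eta_1\}+L\max\{c_2,a_2+a_1\eta_2\}.\tag{4}$$

By Lemma 1, the same identity holds for the capacity regions. Hence $\mathcal C(\mathsf W)=\mathcal R_1(\mathsf W)$ implies $\mathcal C(\mathsf W\times\mathsf E)=\mathcal R_1(\mathsf W\times\mathsf E)$, which proves "only if".

(*Removing the RMSI*) Take $\mathsf E$ as in the statement. The increment in (4) is then $(c_1+c_2)L$. Let $R$ maximize $\lambda$ over $\mathcal C(\mathsf W)$. For all $x,y\in[0,L]$, the vector

$$R+(0,\ L-x,\ L-y,\ x+\eta_2y,\ \eta_1x+y)$$

lies in $\mathcal C(\mathsf W\times\mathsf E)$ and has weighted sum $\lambda(R)+(c_1+c_2)L$.

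Since $|R_3-R_4|\le g$, we can choose $x$ and $y$ to make its last two coordinates equal. By Lemma 1, their common value can then be moved to $R_0$. This proves (3).

If $\mathcal C^0(\mathsf W\times\mathsf E)=\mathcal R_1^0(\mathsf W\times\mathsf E)$, then (4) shows that the right side of (3) is at most $\sigma_1(\mathsf W)$. Separation now proves "if". ∎

### B. Product Channels

**Theorem 5.** *Let $\mathsf W=\mathsf W_1\times\mathsf W_2$ be a product of channels without state. Suppose that either*

1. *receiver $i$ is more capable than the other receiver in $\mathsf W_i$, for $i=1,2$; or*
2. *the output of receiver $i$ in $\mathsf W_i$ is a function of the input, for $i=1,2$.*

*Then the capacity region with RMSI is $\mathcal R_1(\mathsf W)$.*

**Remark 4.** Taking $\mathsf W_2$ trivial recovers the more capable, deterministic and semi-deterministic results of [2], [4].

*Proof:* Geng et al. [5] proved that Marton's region is the capacity region for common and private messages on both classes. By Theorem 4, it suffices to show that both classes are closed under adding an erasure pair. Attach link $i$ to $\mathsf W_i$. Condition 2 is clearly preserved. Condition 1 is preserved because, for a packet $\Xi$ on link 1,

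$$I(X,\Xi;Y_1,\Xi)=H(\Xi)+I(X;Y_1|\Xi)\ge I(X,\Xi;Y_2,\Xi)\ge I(X,\Xi;Y_2,\tilde\Xi),$$

and symmetrically for link 2. ∎

## VI. Conclusion

We showed that every finite two-receiver broadcast channel, without state or with non-causal CSIT, reappears with RMSI inside a channel that time division solves without RMSI. The pre-coding conjecture therefore fails even without state. With non-causal CSIT, complementary RMSI alone can turn an explicit family of capacity regions into an uncomputable one. Without state, the conjecture becomes an equivalence once its hypothesis is required to hold with erasure links added. Whether a similar criterion holds with state remains open.

## Appendix A

Here we prove the second implication of Theorem 2.

*Proof:* (*Converse*) In either version of the theorem, there is an $n$-letter tuple for $\mathsf W^\sharp$ for which $R+z$ has slack $\delta/2$. Take its input to be a function of $(U_0,U_1,U_2,S)$. Let $\Xi$ consist of all modes and payloads, and define $h_1,h_2$ as in Lemma 2.

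Let $t=(t_{\rm p},t_{\rm c},t_{\rm h})$ be the average mode distribution. The mode sequence has entropy at most $nH(t)$. Put

$$\omega=2H(t)+3g(t_{\rm p}+t_{\rm c})\le3g+4.$$

Since $H(\Xi)\le n(H(t)+t_{\rm p}N+t_{\rm c}\eta N+t_{\rm h}L)$, giving $(Y_1,\Xi)$ to receiver 1 shows that

$$I(U_0,U_1;Y_1^\sharp)\le I(U_0,U_1;Y_1)+n(L+\omega-t_{\rm c}N/r)-h_1.\tag{5}$$

Give receiver 2 the block $Y_2$, the modes, the erasure pattern, the mode-c payloads and the unerased mode-h payloads. These payloads have expected total length $n\eta(t_{\rm c}N+t_{\rm h}L)$.

Given $(U_0,U_2,Y_2)$ and the modes, all the mode-c and mode-h payloads together have entropy at least $(h_2-nH(t)-nt_{\rm p}N)^+$. By (2), the received ones retain at least a fraction $\eta$ of it. Therefore

$$
\begin{aligned}
I(U_0,U_2;Y_2^\sharp)-I(U_0,U_2;Y_2)
&\le nH(t)+n\eta(t_{\rm c}N+t_{\rm h}L)-\eta\big(h_2-nH(t)-nt_{\rm p}N\big)^+\\
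&\le n(\eta L+\omega)-\eta\max\{h_2,\ nt_{\rm p}N\}.
\end{aligned}\tag{6}
$$

The first two rate inequalities give $I(U_0,U_1;Y_1^\sharp)\ge n(L-1)$ and $I(U_0,U_2;Y_2^\sharp)\ge n(\eta L-1)$. Also $I(U_0,U_i;Y_i)\le ng$. With $g'=4g+5$, (5) and (6) thus imply

$$t_{\rm c}\le rg'/N,\qquad t_{\rm p}\le2g'/N,\qquad h_2\le2g'n.\tag{7}$$

Apply Lemma 2 with $e_1=n(L+\omega)$ and $e_2=n(\eta L+\omega)+h_2/r$. Since $\ell(z)=(L,\eta L,L,\eta L,L+\eta L)$, the vector $R$ has slack $\delta/2+2\omega+2g'/r$ for an $n$-letter tuple of $\mathsf W$.

Choose $r\ge8g'/\delta$. Then choose $N$ so large that (7) forces $\omega\le\delta/8$. The slack is at most $\delta$, and Lemma 1 completes the proof. ∎

## Appendix B

Here we reduce the halting problem to a matrix problem. In Appendices B and C, every $O(\cdot)$ has an absolute constant, so all parameters can be chosen by an algorithm. We write $\tau$ for the normalized trace, and $\|A\|_2^2=\tau(A^{\mathsf T}A)$.

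We use MIP\*=RE [12] in the following form. From $\mathfrak M$ one can compute a finite two-player game, whose two question sets we take to be disjoint. A *tracial strategy* assigns to each question $x$ positive semidefinite matrices $E_a^x$, of a common finite size, with $\sum_aE_a^x=I$. It answers $(a,b)$ to $(x,y)$ with probability $\tau(E_a^xE_b^y)$. These are the strategies that use a maximally entangled state.

- If $\mathfrak M$ halts, some tracial strategy consisting of projections wins with probability 1.
- Otherwise, every tracial strategy wins with probability at most $1/2$.

Doubling the size lets us take the matrices to be real.

For $d\times d$ matrices $G$ and $F$, identified with $G\otimes I_n$ and $F\otimes I_n$, define

$$f(K)=\|KGK\|_2^2+\tau(FK),$$

where $K$ is a real symmetric $dn\times dn$ matrix with $0\preceq K\preceq I$.

**Lemma 3.** *From $\mathfrak M$ one can compute rational matrices $G$ and $F=F^{\mathsf T}$ of operator norm at most 1, and rationals $\theta$, $\alpha>0$ and $\rho\in(0,1]$ with $G+G^{\mathsf T}\succeq2\rho I$, such that the following hold. If $\mathfrak M$ halts, then $f(K)=\theta$ for some $n$ and some projection $K$. Otherwise, $f(K)\ge\theta+\alpha$ for all $n$ and $K$.*

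*Proof:* (*A graph*) We use the usual conflict graph of a game; see [16] for a much sharper reduction of this kind. Its $m$ vertices are the question–answer pairs. Two vertices are adjacent if they give different answers to one question, or if they lose on a question pair of positive probability.

Let $A$ be the adjacency matrix and $q$ the number of questions. For matrices $0\preceq P_v\preceq I$, put

$$\psi(P)=q-\sum_v\tau(P_v)+\sum_{v,w}A_{vw}\tau(P_vP_w).$$

Let $T_x$ be the sum of the $P_v$ belonging to question $x$. For projections,

$$\psi(P)=\sum_x\|I-T_x\|_2^2+2\sum_{\{v,w\}\text{ losing}}\tau(P_vP_w).$$

If $\mathfrak M$ halts, a perfect strategy gives $\psi=0$.

Otherwise, we claim that $\psi\ge\alpha_0=(16m^2)^{-2}$. Since $\psi$ is affine in each $P_v$, it suffices to consider projections. Put $E_v=T_x^{-1/2}P_vT_x^{-1/2}$, using the pseudo-inverse, and add the projection onto $\ker T_x$ to one answer. This is a tracial strategy.

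The matrix $T_x^{-1/2}P_v$ is a contraction, and

$$\|(T_x^{-1/2}-I)P_v\|_2^2\le\tau\big((T_x^{-1/2}-I)^2T_x\big)\le\|I-T_x\|_2^2.$$

The kernel projection also has norm at most $\|I-T_x\|_2$. So $\|E_v-P_v\|_2\le3\sqrt\psi$, and the strategy loses with probability at most $\psi/2+6m^2\sqrt\psi$. This is less than $1/2$ if $\psi<\alpha_0$, which proves the claim.

(*The matrices*) Let $d=2m$ and $D=\operatorname{diag}(1,\dots,m)$, and define

$$\Omega=\begin{pmatrix}0&D\\-D&0\end{pmatrix},\quad B=\begin{pmatrix}A&0\\0&0\end{pmatrix},\quad\Pi=\begin{pmatrix}I&0\\0&0\end{pmatrix},\quad\Lambda=-\Omega^2.$$

For a small rational $s>0$, set

$$G=\Omega+s^3(mI+B),\qquad F=-4s^4\Lambda-s^6(m^2I+2mB+\Pi),$$

and $\theta=-2s^4\tau(\Lambda)-s^6q/(2m)$. Then $G+G^{\mathsf T}\succeq2s^3I$. Symmetric and antisymmetric matrices are orthogonal, so $f(K)+2s^4\tau(\Lambda)=f_1+s^6f_2$, where

$$
\begin{aligned}
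f_1&=\|K\Omega K\|_2^2+s^4\big(2\tau(\Lambda)-4\tau(K\Lambda)\big),\\
f_2&=\|K(mI+B)K\|_2^2-m^2\tau(K)-2m\tau(KB)-\tau(K\Pi).
\end{aligned}
$$

If $\mathfrak M$ halts, take projections with $\psi=0$. Put $P=\bigoplus_vP_v$ and $K=\operatorname{diag}(P,I-P)$. Then $f_1=0$ and $f_2=-q/(2m)$, so $f(K)=\theta$.

Now suppose that $\mathfrak M$ does not halt, and take any $K$. With $J=2K-I$, expansion gives

$$
\begin{aligned}
\pi&:=2\tau(\Lambda)-4\tau(K\Lambda)+4\tau(K\Omega K\Omega^{\mathsf T})\\
&=\tfrac12\|\Omega J+J\Omega\|_2^2+\tau\big((I-J^2)\Lambda\big).
\end{aligned}\tag{8}
$$

Both terms in the last line are non-negative. Since $\tau(K\Omega K\Omega^{\mathsf T})\le m\|K\Omega K\|_2$, completing a square gives $f_1\ge s^4\pi-4m^2s^8$.

Let $K^\circ$ be the block-diagonal part of $K$ with respect to the $m$ eigenspaces of $\Lambda$. The eigenvalues are distinct positive integers, so (8) gives

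$$\|K-K^2\|_2^2\le\tau(K-K^2)\le\pi/4,$$

$$\|K-K^\circ\|_2\le\|\Lambda K-K\Lambda\|_2\le m\|\Omega J+J\Omega\|_2\le m\sqrt{2\pi}.$$

The first term of $f_2$ equals $m^2\tau(K^4)+2m\tau(K^4B)+\tau(K^2BK^2B)$. Replacing each power of $K$ by $K$, and then $K$ by $K^\circ$, we obtain

$$f_2\ge\tau(K^\circ BK^\circ B)-\tau(K^\circ\Pi)-O(m^3\sqrt\pi)=\frac{\psi(P)-q}{2m}-O(m^3\sqrt\pi).$$

Here $P_1,\dots,P_m$ are the first $m$ diagonal $n\times n$ blocks of $K$. Minimizing over $\pi\ge0$ gives

$$f(K)\ge\theta+s^6\alpha_0/(2m)-O(m^6s^8).$$

Choose $s$ so that the excess over $\theta$ is at least $s^6\alpha_0/(4m)$. Finally, divide $G$ by a large integer and $F$ by its square. This enforces the norm bounds and only rescales $f$. ∎

## Appendix C

Here we turn the matrix problem into an information problem. Let $p$ be a distribution on a finite set $\mathcal U\subset\mathbb Q^d$, let $\mathcal V=\mathcal U-\mathcal U$, and let $\varphi$ be a cost on $\mathcal U\times\mathcal V$. Define

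$$\Gamma=\inf\frac1n\Big[I(U^n;V^n)+\sum_{i=1}^n\mathbb E\varphi(U_i,V_i)\Big].\tag{9}$$

The infimum is over all $n$ and all random $(U^n,V^n)\in\mathcal U^n\times\mathcal V^n$ for which the sums $U_i+V_i$ are i.i.d. with law $p$. Functionals of this type arise in two-description coding, where Brolin, Chen, and Liu [17] found a two-letter gain.

**Lemma 4.** *From $\mathfrak M$ one can compute $\mathcal U$, a rational $p$, a cost $\varphi\ge0$ with computable values, and rationals $\gamma_0<\gamma_1$, such that $\Gamma\le\gamma_0$ if $\mathfrak M$ halts and $\Gamma\ge\gamma_1$ otherwise.*

*Proof:* We work in nats. Conversion to bits rescales $\varphi$, and adding a constant makes it non-negative.

Take the data of Lemma 3. Let $\varepsilon\le\rho/4$ be the reciprocal of a large integer, and put $\zeta=\varepsilon^4$. Let $Q$ quantize the real line to the multiples of $\zeta$ in $[-1/\zeta,1/\zeta]$. Place its thresholds within $\zeta^2$ of the midpoints, so that a quantized standard Gaussian has rational probabilities. On a centered Gaussian of variance at most 2, $Q$ has mean squared error $O(\zeta^2)$.

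Let $p$ be the law of a coordinatewise quantized $\mathcal N(0,I_d)$ vector, and set

$$\varphi(u,v)=-\varepsilon\,u^{\mathsf T}Gv+\tfrac{\varepsilon^2}2\big(|Gv|^2+v^{\mathsf T}Fv\big).$$

Write $\nu=dn$. For random vectors in $\mathbb R^\nu$, put $\langle X,Y\rangle=\mathbb E[X^{\mathsf T}Y]/\nu$ and $\|X\|^2=\langle X,X\rangle$. With $\iota=I(U;V)/\nu$, the objective in (9) equals $d\Phi$, where

$$\Phi=\iota-\varepsilon\langle U,GV\rangle+\tfrac{\varepsilon^2}2\big(\|GV\|^2+\langle V,FV\rangle\big).$$

We prove two statements, uniformly in $n$. Put $\kappa=\sqrt{\varepsilon/\rho}$.

- **(a)** For each projection $K$, some feasible pair has $\Phi\le\frac{\varepsilon^2}2f(K)+O(\varepsilon^3)$.
- **(b)** Every feasible pair has $\Phi\ge\frac{\varepsilon^2}2\min_Kf(K)-O(\varepsilon^2\kappa)$.

The lemma follows from Lemma 3 by taking $\kappa$ sufficiently small compared with $\alpha$.

**Proof of (a).** Put $C=\varepsilon(I-K)GK$. Take centered jointly Gaussian vectors with covariances $I-K$ and $K$, and cross-covariance $C$. Their mutual information is

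$$-\tfrac12\log\det(I-C^{\mathsf T}C)\le\nu\big(\tfrac12\|C\|_2^2+\varepsilon^4\big).$$

Add independent $\mathcal N(0,\varepsilon I)$ noise to each. Their sum then has covariance $\Sigma=(1+2\varepsilon)I+C+C^{\mathsf T}$. Multiply both by $\Sigma^{-1/2}$, and call the results $U$ and $V$.

Now $Z=U+V$ is standard Gaussian, the mutual information has not increased, and $\operatorname{Cov}(V)\succeq\varepsilon I/2$. In operator norm, $\operatorname{Cov}(V)=K+O(\varepsilon)$ and $\mathbb E[UV^{\mathsf T}]=C+O(\varepsilon^2)$. Hence

$$\Phi\le\tfrac{\varepsilon^2}2\big(\|GK\|_2^2-\|(I-K)GK\|_2^2+\tau(FK)\big)+O(\varepsilon^3)=\tfrac{\varepsilon^2}2f(K)+O(\varepsilon^3).$$

The pair $\hat U=Q(U)$, $\hat V=Q(Z)-Q(U)$ is feasible. It is within $O(\zeta)$ of $(U,V)$ in the norm $\|\cdot\|$, so the cost terms change by $O(\zeta)$.

To bound its mutual information, add to $\hat V$ independent noise uniform on a cube of side $\zeta$. Bounding the resulting differential entropy by the cross-entropy with the density of $V$ gives

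$$H(\hat V)+\nu\log\zeta\le h(V)+\nu\,O(\zeta/\sqrt\varepsilon).$$

The bounded cells of $Q$ have length at most $\zeta+2\zeta^2$. The two tails have probability $O(\zeta^2)$ and conditional variance at most 1. Thus $h(Z|Q(Z))\le\nu(\log\zeta+O(\zeta))$, and

$$H(\hat V|\hat U)\ge H(Q(Z)|U)\ge h(Z|U)-h(Z|Q(Z))\ge h(V|U)-\nu(\log\zeta+O(\zeta)).$$

Therefore $I(\hat U;\hat V)\le I(U;V)+\nu\,O(\varepsilon^3)$, which proves (a).

**Proof of (b).** Extend the probability space so that $U+V=Q(Z)$ for a standard Gaussian $Z$. For small $\varepsilon$, we have $\|U+V-Z\|\le\varepsilon^2$. Since $f(0)=0$, we may assume $\Phi\le0$.

The variational formula for relative entropy shows that, for any standard Gaussian $Z'$ jointly distributed with $V$ and any $a>0$,

$$I(V;Z')/\nu\ge a\langle Z',GV\rangle-\tfrac{a^2}2\|GV\|^2.\tag{10}$$

(*Preliminary bounds*) Put $\bar V=\mathbb E[V|U]$ and $\bar U=\mathbb E[U|V]$. Draw $Z'$ from the law of $Z$ given $U$, conditionally independently of $V$. Then $I(V;Z')\le I(U;V)$, and

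$$\langle Z',GV\rangle\ge\langle U,GV\rangle+\rho\|\bar V\|^2-\varepsilon^2\|V\|.$$

Using (10) with $a=2\varepsilon$, we get

$$\varepsilon\langle U,GV\rangle\le\iota/2-\varepsilon\rho\|\bar V\|^2+\varepsilon^3\|V\|+\varepsilon^2\|V\|^2.\tag{11}$$

Also $V-\bar V=(U+V)-\mathbb E[U+V|U]$, so $\|V\|^2\le\|\bar V\|^2+4$. Together with $\Phi\le0$, (11) gives

$$\iota/2+\varepsilon\rho\|\bar V\|^2\le\varepsilon^2(2\|\bar V\|^2+9).$$

As $\varepsilon\le\rho/4$, it follows that $\iota\le18\varepsilon^2$, $\|V\|\le3$ and $\|U\|\le5$. Inequality (11) also holds with $(U,V,G)$ replaced by $(V,U,G^{\mathsf T})$. That version gives $\|\bar U\|=O(\kappa)$.

(*Extracting a matrix*) Draw $Z''$ from the law of $Z$ given $V$, conditionally independently of $(U,Z)$. It is standard Gaussian, and $I(U;Z'')\le I(U;V)$.

Talagrand's inequality [18] states that any law $\mu$ can be coupled with $\mathcal N(0,I)$ at mean squared distance at most $2D(\mu\|\mathcal N(0,I))$. Apply it to the law of $Z''$ given each $U=u$. We obtain a standard Gaussian $Z_*$, independent of $U$, with $\|Z_*-Z''\|^2\le2\iota$.

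Put $V_*=\mathbb E[Z_*|U,V]$. Since $\mathbb E[Z''|U,V]=\mathbb E[Z|V]$ is within $\varepsilon^2$ of $V+\bar U$,

$$\|V_*-V\|\le\sqrt{2\iota}+\|\bar U\|+\varepsilon^2=O(\kappa).$$

Define

$$K_u=\mathbb E[V_*V_*^{\mathsf T}|U=u]=\mathbb E[V_*Z_*^{\mathsf T}|U=u],\qquad L_u=\mathbb E[VZ_*^{\mathsf T}|U=u].$$

Jensen's inequality gives $0\preceq K_u\preceq I$. Given $U$, the coordinates of $Z_*$ are orthonormal. Bessel's inequality and the bound on $\|V_*-V\|$ therefore give

$$\mathbb E\|L_U-K_U\|_2^2=O(\kappa^2),\qquad\langle V,FV\rangle=\mathbb E\tau(FK_U)+O(\kappa).\tag{12}$$

(*A correlated second copy*) Put $T_u=K_uGK_u$ and $\chi=\mathbb E\|T_U\|_2^2$. Given $U=u$, generate from $Z_*$ and fresh Gaussian noise a standard Gaussian $Z_*'$ with

$$\mathbb E[Z_*'Z_*^{\mathsf T}|U=u]=\varepsilon T_u.$$

Then generate $(V',Z')$ from $(U,Z_*')$, using fresh randomness and the conditional law of $(V,Z)$ given $(U,Z_*)$. The triple $(U,V',Z')$ has the law of $(U,V,Z)$. By data processing,

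$$I(V;Z')\le I(V;U)+I(Z_*;Z_*'|U)\le\nu\big(\iota+\tfrac{\varepsilon^2}2\chi+\varepsilon^4\big).\tag{13}$$

Expand in Hermite polynomials:

$$\mathbb E[V|U=u,Z_*=z]=\bar V(u)+L_uz+r_u(z),$$

where $r_u$ contains only degrees at least 2.

Rotate $Z_*$ and $Z_*'$ according to a singular value decomposition of $T_u$. Rotations preserve Hermite degrees, and the rotated coordinates form independent pairs with correlations at most $\varepsilon$. Components of different degrees are thus uncorrelated, and components of degree $j$ have correlation at most $\varepsilon^j$.

The vectors $V$ and $V'$ are conditionally independent given $(U,Z_*,Z_*')$. Hence, using (12),

$$
\langle V',GV\rangle\ge\langle\bar V,G\bar V\rangle+\varepsilon\,\mathbb E\tau(L_U^{\mathsf T}GL_UT_U^{\mathsf T})-\varepsilon^2\|V\|^2\ge\varepsilon\chi-O(\varepsilon\kappa).\tag{14}
$$

Now apply (10) with $a=\varepsilon$, and use $\|Z'-U-V'\|\le\varepsilon^2$. With (13) and (14), this gives

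$$\iota+\tfrac{\varepsilon^2}2\chi\ge\varepsilon\langle U,GV\rangle+\varepsilon^2\chi-\tfrac{\varepsilon^2}2\|GV\|^2-O(\varepsilon^2\kappa).$$

By (12), we conclude that $\Phi\ge\frac{\varepsilon^2}2\mathbb Ef(K_U)-O(\varepsilon^2\kappa)$, which proves (b). ∎

## Appendix D

Here we prove Proposition 2. The converse follows the joint-entropy argument used for carbon copying in [10].

*Proof:* (*Channel Construction*) Take the data of Lemma 4 and an integer $k$. For $u\in\mathcal U^k$ and $v\in\mathcal V^k$, let $\hat H(u)$ and $\hat H(v)$ be their empirical entropies. Compute an integer $b(u,v)$ with

$$0\le b(u,v)-k\hat H(u)-k\hat H(v)-\sum_{j=1}^k\varphi(u_j,v_j)\le2.$$

Let $J\ge\max b$ be an integer. The state is $(s,t)$, where $s\sim p^{\otimes k}$ and $t$ is an independent uniform $J$-bit string. The input is $(u,a,a')$, with $u\in\mathcal U^k$ and $a,a'\in\{0,1\}^J$. With $v=s-u$, the outputs are

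$$y_1=(u,a),\qquad y_2=(v,a''),\qquad a_j''=\begin{cases}a_j\oplus t_j,&j\le b(u,v),\\a_j',&j>b(u,v).\end{cases}$$

Put $\Theta=2J-kH(p)-k\Gamma$. Over $n$ channel uses, let $\mathbf U$ and $\mathbf V$ be the two sequences of $nk$ letters, let $\mathbf S$ be the entire state, and let $b_i$ be the value of $b$ in use $i$.

(*Converse*) Let $M=(M_3,M_4)$. By Fano's inequality,

$$
\begin{aligned}
n(R_3+R_4)-o(n)&\le I(M;Y_1)+I(M;Y_2)\\
&=H(Y_1)+H(Y_2)-H(Y_1,Y_2|M)-I(Y_1;Y_2|M).
\end{aligned}
$$

In use $i$, the two outputs determine $s$ and the first $b_i$ bits of $t$. Since $M$ is independent of the state,

$$H(Y_1,Y_2|M)\ge I(Y_1,Y_2;\mathbf S|M)\ge nkH(p)+\sum_i\mathbb Eb_i.$$

Counting types gives

$$H(Y_1)+H(Y_2)\le2nJ+k\sum_i\mathbb E\big[\hat H(u_i)+\hat H(v_i)\big]+n(|\mathcal U|+|\mathcal V|)\log(k+1),$$

where $(u_i,v_i)$ are the blocks in use $i$.

Finally, $I(Y_1;Y_2|M)\ge I(\mathbf U;\mathbf V|M)$, and $(\mathbf U,\mathbf V)$ is feasible in (9) given each value of $M$. The definition of $b$ now yields

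$$R_3+R_4\le\Theta+(|\mathcal U|+|\mathcal V|)\log(k+1).\tag{15}$$

(*Achievability*) Fix a law in (9), of some length $n_0$, whose value is at most $\Gamma+\xi$. Let $n$ be a multiple of $n_0$. Let $U_0$ be a uniform permutation of the $nk$ letter positions, independent of the state.

Use $U_0$ to divide the positions into ordered groups of $n_0$. In each group, independently draw the $u$-letters given the $s$-letters according to the chosen law. Choose all bits of $a$ and $a'$ uniformly and independently, and take $U_1=Y_1$ and $U_2=Y_2$.

Each of $a$ and $a''$ is uniform given $(U_0,\mathbf S)$. So, for $i=1,2$,

$$\beta_i\ge H(Y_i|U_0,\mathbf S)\ge nJ.$$

Moreover, $\beta_3=\beta_1+H(Y_2|Y_1,U_0,\mathbf S)\ge nJ$, and likewise $\beta_4\ge nJ$.

The strings $(a,a'')$ are jointly uniform and independent of $(U_0,\mathbf U,\mathbf V)$. The unused bits of $t$ remain uniform given $U_0$ and the outputs. Therefore

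$$
\begin{aligned}
\beta_5&=H(Y_1)+H(Y_2)-I(Y_1;Y_2|U_0)-I(Y_1,Y_2;\mathbf S|U_0)\\
&=2nJ+H(\mathbf U)+H(\mathbf V)-I(\mathbf U;\mathbf V|U_0)-nkH(p)-\sum_i\mathbb Eb_i.
\end{aligned}
$$

Let $p_U$ be the common marginal of the letters of $\mathbf U$. The sequence $\mathbf U$ is uniform on each type class, and its type converges to $p_U$. Thus $H(\mathbf U)\ge nkH(p_U)-o(n)$, while concavity gives $\mathbb E\hat H(u_i)\le H(p_U)$. The same holds for $\mathbf V$. Hence

$$\beta_5\ge n(\Theta-k\xi-2)-o(n).$$

As $\Theta\le2J$, Lemma 1 shows that the pair $R_3=R_4=\Theta/2-1$ is in the capacity region, provided that this value is non-negative.

(*Choice of parameters*) If $\mathfrak M$ halts, the largest symmetric rate $R_3=R_4$ is at least

$$J-\tfrac k2\big(H(p)+\gamma_0\big)-1.$$

Otherwise, by (15), it is at most

$$J-\tfrac k2\big(H(p)+\gamma_1\big)+\tfrac12(|\mathcal U|+|\mathcal V|)\log(k+1).$$

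Choose $k$ so that the first number exceeds the second by more than $\Delta+4$. Then choose $J$ so that both are positive. Both numbers are computable, so we can compute an integer $r_*$ with $r_*-1$ above the second and $r_*+\Delta$ below the first. ∎
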